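# Separability in Georgiev's Generic Best Approximation Theorem: Counterexamples and an Undecidable Case

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Our starting point is the last result of Georgiev [6], which he derives from the strong Drop theorem. Let $M$ be a nonempty closed subset of a Banach space $E$. His Theorem 4.10 says that the problem of finding a $p$-nearest point to $x$ in $M$ is well posed for a generic pair $(x,p)$, where $x\in E$ and $p$ is an equivalent norm. For separable $E$, the Kuratowski–Ulam theorem then gives his Theorem 4.11: for a generic norm, the problem is well posed at a generic point. We say that $E$ has *property* (G) if this last conclusion holds for every $M$.

Reflexive spaces of any density have (G), by theorems of Troyanski [16], of Fabian, Zajíček and Zizler [5], and of Lau [11]. The converse to Lau's theorem due to Konyagin [10] (see also [3]) does not decide what happens in other spaces, because there the set is chosen after the norm. The later porosity results in [13, 14] also keep the norm fixed. We know of no published example of a space without (G), or of a space with (G) that is neither separable nor reflexive.

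We show that (G) fails in every nonreflexive space of density at least the continuum, and that one closed set then defeats all equivalent norms. Under the continuum hypothesis (CH), the known cases are therefore the only ones. Our main result is that this characterization cannot be proved in ZFC. If $J$ is the James space, then $J\oplus\ell_2(\omega_1)$ has (G) under Martin's axiom (MA) with the negation of CH. The validity of Georgiev's theorem in this concrete space is thus undecidable.

Section 2 contains the counterexample. Sections 3–5 prove the positive result.

## 1. The Statements

Banach spaces are real. We write $B$ for the closed unit ball of $E$, $B(x;r)$ for an open ball, and $\operatorname{cl}^*$ for weak\* closure in $E^{**}$. The set $P$ of equivalent norms is a Baire space under the metric $\tau(p,q)=\sup_B|p-q|$. For $p\in P$, let $B[p]$ be its closed unit ball and $p^*$ its dual norm. Given a nonempty closed set $M$, put
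$$f_p(x)=\inf_{w\in M}p(w-x),\qquad L_p(x,\gamma)=\{w\in M:p(w-x)<f_p(x)+\gamma\}.$$
The nearest point problem is *well posed* at $x$ if every minimizing sequence converges. Such points form the intersection of the open sets
$$O_n=\{x:\operatorname{diam}L_p(x,\gamma)<1/n\text{ for some }\gamma>0\}.$$
Thus (G) means that, for every $M$, the norms $p$ for which all $O_n$ are dense form a residual subset of $P$.

Let $\mathfrak c=2^{\aleph_0}$, and let $\mathfrak p$ be the pseudointersection number. One has $\aleph_1\le\mathfrak p\le\mathfrak c$, and MA implies $\mathfrak p=\mathfrak c$ (see [2]).

**Theorem 1.1.** *Let $E$ be nonreflexive with $\operatorname{dens}E\ge\mathfrak c$. There is a nonempty closed set $M\subset E$ such that, for every $p\in P$, some nonempty open set consists of points with no $p$-nearest point in $M$.*

**Theorem 1.2.** *If $\kappa$ is an infinite cardinal with $\kappa<\mathfrak p$ and $\kappa<\aleph_\omega$, then $J\oplus\ell_2(\kappa)$ has* (G).

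**Corollary 1.3.**

(a) *A space of density at least $\mathfrak c$ has* (G) *if and only if it is reflexive.*

(b) *Under CH, a space has* (G) *if and only if it is separable or reflexive.*

(c) *Under MA and $\mathfrak c<\aleph_\omega$, the space $J\oplus\ell_2(\kappa)$ has* (G) *if and only if $\kappa<\mathfrak c$. In this case the bound in Theorem 1.1 is optimal.*

(d) *If ZFC is consistent, it decides neither the equivalence in* (b) *nor whether $J\oplus\ell_2(\omega_1)$ has* (G).

**Proof.** In a reflexive space the locally uniformly rotund norms are residual [16, 5]. For such a norm, the points $x$ having a nearest point $w\in M$ are dense [11]. Local uniform rotundity makes the problem well posed on the open segment from $x$ to $w$. So reflexive spaces have (G). Now apply the two theorems and [6, Theorem 4.11]. For (d), use the relative consistency of CH and of MA with $\mathfrak c=\aleph_2$. ∎

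We do not know whether the restriction $\kappa<\aleph_\omega$ is needed. It enters only through Lemma 4.2.

## 2. The Counterexample

We use the arguments of Pryce [12] and Simons [15] for James's theorem, and count the functionals they can produce as the norm varies.

**Lemma 2.1.** *If $E$ is nonreflexive, there is a set $\mathcal G\subset E^*\setminus\{0\}$ with $|\mathcal G|\le\mathfrak c$ such that, for every $p\in P$, some member of $\mathcal G$ does not attain its supremum on $B[p]$.*

**Proof.** By [9] there are bounded sequences $x_k\in E$ and $\varphi_n\in E^*$ with $\varphi_n(x_k)=1/2$ for $n\le k$ and $\varphi_n(x_k)=0$ for $n>k$. Let $Z$ be the closed span of the $\varphi_n$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal G$ consist of the nonzero functionals $h-w^*\text{-}\lim_{\mathcal U}g_n$, where $h\in Z$ and $(g_n)$ is a bounded sequence in $Z$. Then $|\mathcal G|\le\mathfrak c$.

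Fix $p$. Let $C_n=\overline{\operatorname{co}}\{\varphi_i:i\ge n\}$, and let $K$ be the intersection of the weak\* closures of the $C_n$. It is the weak\* closed convex hull of the cluster points of $(\varphi_n)$.

Given $h\in Z$ and $\delta>0$, we can therefore choose a cluster point $w_0$ and $x\in B[p]$ with $(h-w_0)(x)>\sup_{w\in K}p^*(h-w)-\delta$. Pass to a subsequence with $\varphi_n(x)\to w_0(x)$. On the new, smaller set $K$, the function $p^*(h-\cdot)$ oscillates by at most $\delta$. By diagonalization we may assume that

(1) for every $h\in Z$, the number $p^*(h-w)$ is independent of $w\in K$.

Put $\varepsilon=(4\sup_kp(x_k))^{-1}$, take $w\in K$, and set $v_0=0$. Choose $h_n\in C_n$ successively so that $v_n=v_{n-1}+2^{-n}(h_n-w)$ satisfies
$$p^*(v_n)\le\inf_{h\in C_n}p^*\big(v_{n-1}+2^{-n}(h-w)\big)+\varepsilon4^{-n}.$$
By (1), the same $h_n$ serve for all $w\in K$. Put $g_n=\sum_{i>n}2^{n-i}h_i\in C_{n+1}$. We now specify $w=w^*\text{-}\lim_{\mathcal U}g_n\in K$ and put $v=g_0-w$. Since $v(x_k)\to1/2$, we have $v\in\mathcal G$ and $p^*(v)\ge2\varepsilon$.

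Note that $v-v_n=2^{-n}(g_n-w)$. Testing the infimum with $h=g_{n-1}$ gives
$$p^*(v_n)\le\tfrac12p^*(v_{n-1})+\tfrac12p^*(v)+\varepsilon4^{-n}.$$
Induction yields $2^n(p^*(v)-p^*(v_n))\ge p^*(v)-\varepsilon\ge\varepsilon$. If $v(x)=p^*(v)$ for some $x\in B[p]$, then $(g_n-w)(x)\ge\varepsilon$ for all $n$. This contradicts the choice of $w$. ∎

**Proof of Theorem 1.1.** Riesz's lemma and transfinite recursion give points $a_g$, $g\in\mathcal G$, at mutual distances at least $3$. The set
$$M=\bigcup_{g\in\mathcal G}\big(a_g+(B\cap\ker g)\big)$$
is closed. Given $p$, take $g$ from Lemma 2.1. Let $x\notin a_g+\ker g$ be sufficiently close to $a_g$. Any nearest point $w$ to $x$ satisfies $\|w-a_g\|<1$. Hence $w$ minimizes $p(\cdot-x)$ on $a_g+\ker g$ locally, and by convexity globally. Then $|g(w-x)|=p^*(g)p(w-x)\ne0$, which is impossible. ∎

## 3. Minimizing Sequences in $J\oplus\ell_2(\kappa)$

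From now on $\kappa$ is as in Theorem 1.2. We use three consequences of $\kappa<\mathfrak p$ (see [1, 2]).

* **(A)** If $\kappa$ subsets of a countable set have infinite finite intersections, some infinite set is contained in each of them up to finitely many elements.
* **(B)** Any $\kappa$ functions $\mathbb N\to\mathbb N$ are eventually dominated by one function.
* **(C)** In a $\sigma$-centered partial order, some filter meets $\kappa$ prescribed dense sets. This applies to the finite partial functions from a set of size $\kappa$ into a countable set.

The space $J$ consists of the null sequences with
$$\|y\|_J=\sup_{n_1<\dots<n_k}\Big(\sum_i|y(n_{i+1})-y(n_i)|^2\Big)^{1/2}<\infty.$$
Its unit vectors form a shrinking basis, and $J^{**}=J\oplus\mathbb R\mathbf 1$, where $\mathbf 1$ is the constant sequence [8].

We make a standard change of norm. Successive blocks satisfy $\|\sum u_i\|_J^2\le5\sum\|u_i\|_J^2$. Consequently $\sup(\sum_i\|g\circ\pi_{I_i}\|_{J^*}^2)^{1/2}$ is an equivalent dual norm. Here the supremum runs over finite families of disjoint finite intervals, and $\pi_I$ is the coordinate projection. We give $J$ the predual norm $\|\cdot\|$. Then $\sup_j|y(j)|\le\|y\|\le\|y\|_J$, and interval projections are contractions. By the Cauchy–Schwarz inequality, $\|u+v\|^2\le\|u\|^2+\|v\|^2$ when the support of $u$ precedes that of $v$.

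Let $R=\ell_2(\kappa)$ and $E=J\oplus_2R$, with components $y_J,y_R$. Vectors are functions on the disjoint union $\Gamma$ of $\mathbb N$ and $\kappa$. Let $\mathcal F$ be the directed family of finite sets $F\subset\Gamma$ for which $F\cap\mathbb N$ is an initial segment. For $F\in\mathcal F$, put $Y_F=\ker\pi_F$ and $B_F=B\cap Y_F$. Both $\pi_F$ and $I-\pi_F$ are contractions. For $x\in E$ and $s>0$, all sufficiently large $F$ satisfy
$$\|x+v\|^2\le\|x\|^2+2s^2\qquad(v\in sB_F).\tag{2}$$

Let $E_n$ be the subspace on which the $J$-coordinates beyond $n$ vanish. Every $u\in E^{**}$ has the form $y+\lambda(u)\mathbf 1$ with $y\in E$ and $|\lambda(u)|\le\|u\|$. For bounded $A\subset E$, put
$$\operatorname{tail}A=\limsup_{j\to\infty}\ \sup_{y\in A}|y_J(j)|.$$
Then $|\lambda(u)|\le\operatorname{tail}A$ for $u\in\operatorname{cl}^*A$.

Fix a nonempty closed set $M\subset E$. Define
$$\widehat M=\{w\in E^{**}:\operatorname{dist}(Q,M)=0\text{ for every bounded convex }Q\subset E\text{ with }w\in\operatorname{cl}^*Q\}.$$
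By Mazur's theorem, $M\subset\widehat M$. Also fix a norm dense set $\mathcal D\subset E^{**}\setminus E$ of cardinality $\kappa$. Let $s_n\in J$ be the indicator of $\{1,\dots,n\}$, and put $Q_m=\operatorname{co}\{s_n:n\ge m\}\subset B$.

**Lemma 3.1.** *There are $z_k\in Q_k$ with the following property, where $\Lambda_m=\operatorname{co}\{z_k:k\ge m\}$. If $y\in E$, $\lambda\in\mathbb R$ and $\operatorname{dist}(y+\lambda\Lambda_m,M)=0$ for every $m$, then $y+\lambda\mathbf 1\in\widehat M$.*

**Proof.** Let $\rho(w)$ be the supremum of $\operatorname{dist}(Q,M)$ over bounded convex $Q$ with $w\in\operatorname{cl}^*Q$. By Goldstine's theorem, $\rho$ is $1$-Lipschitz. Its zero set is $\widehat M$. For $w'=y'+\lambda'\mathbf 1\in\mathcal D$ and $n\in\mathbb N$, choose such a set $Q_{w',n}$ at distance greater than $\rho(w')-1/n$ from $M$.

Let $S$ be the set of rational convex combinations of the $s_n$. Consider its subsets
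$$S\cap Q_m,\qquad\{z\in S:\operatorname{dist}(y'+\lambda'z,Q_{w',n})<1/n\}.$$
The weak\* closures of $Q_m$ and of $(Q_{w',n}-y')/\lambda'$ all contain $\mathbf 1$. If convex sets $A_0,\dots,A_l\subset E$ have a common point in their weak\* closures, then $0$ lies in the weak closure, hence in the norm closure, of
$$\{(a_0-a_1,\dots,a_0-a_l):a_i\in A_i\}.$$
So our subsets of $S$ have nonempty finite intersections. These are infinite, because $\bigcap_mQ_m=\emptyset$.

By (A), there is a sequence $z_k\in Q_k$ that eventually belongs to each of the subsets. For $y,\lambda$ as in the statement, convexity gives
$$\rho(w')-1/n\le1/n+\|y-y'\|+|\lambda-\lambda'|.$$
Let $n\to\infty$ and then $w'\to y+\lambda\mathbf 1$. ∎

Note that $z_k\to\mathbf 1$ weak\*. The Baire argument in the next lemma follows [5].

**Lemma 3.2.** *There is a residual set $P_1\subset P$ with the following property. For $p\in P_1$ and $p^*(g)=1$, there is $u=y+\lambda\mathbf 1$ with $p^{**}(u)=g(u)=1$ such that:*

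(a) *if $p(y_n)\to1$ and $g(y_n)\to1$, then $y_n\to u$ weak\* and $\operatorname{dist}(y_n,y+\lambda\Lambda_m)\to0$ for every $m$;*

(b) *for every $\varepsilon>0$ there is $\gamma>0$ such that each $u'\in E^{**}$ with $p^{**}(u')<1+\gamma$ and $g(u')>1-\gamma$ satisfies*
$$\|u'-u\|\le2\big(|\lambda(u)|-|\lambda(u')|\big)+\varepsilon.$$

**Proof.** For a continuous seminorm $q$, put $q^{**}(u)=\sup\{h(u):h\in E^*,\ h\le q\}$. This extension of $q$ is weak\* lower semicontinuous. By the Hahn–Banach theorem it is additive in $q$.

Define $T:E\to\ell_2\oplus_2R$ and $T_m:E\to J$ by
$$Ty=\big((2^{-j}y_J(j))_j,\,y_R\big),\qquad(T_my)(j)=y_J(\max\{j,m\}).$$
Then $T_my\to0$ for $y\in E$, and $T_mz_k=z_k$ for $k\ge m$. Consider the seminorms
$$q_0(y)=\|Ty\|,\qquad q_m(y)=\inf\Big\{\sum_{k\ge m}|a_k|+2\Big\|T_my-\sum_{k\ge m}a_kz_k\Big\|\Big\}\quad(m\ge1),$$
where the sums are finite. For $q=q_m$ and $n\in\mathbb N$, the set of $p$ such that $\tau(p,p'+tq)<t/n$ for some $p'\in P$ and $t>0$ is open and dense. Let $P_1$ be the intersection of these sets.

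The inequality $|p-p'-tq|\le(t/n)\|\cdot\|$ passes to the bidual. Use the lower semicontinuity and subadditivity of $p'^{**}$, divide by $t$, and let $n\to\infty$. For $p\in P_1$ and each $q=q_m$ we obtain:

(i) if $y_n\to u$ weak\* and $p(y_n)\to p^{**}(u)$, then $q(y_n)\to q^{**}(u)$;

(ii) equality in the triangle inequality for $p^{**}$ implies equality for $q^{**}$.

Since $q_0^{**}=\|T^{**}\cdot\|$ is an inner product norm on $E^{**}$, (ii) shows that $g$ has a unique maximizer $u=y+\lambda\mathbf 1$ on the unit ball of $p^{**}$. Hence any sequence as in (a) converges weak\* to $u$. By (i) for $q_0$, its $R$-components converge in norm. Consequently $y_n-T_my_n\to y-T_my$ in norm.

By symmetry assume $\lambda\ge0$, and put $\delta_m=\|T_my\|+1/m$. Then
$$q_m^{**}(u)\le\liminf_kq_m(y+\lambda z_k)\le\lambda+2\delta_m.$$
By (i), for large $n$ we can write $T_my_n=\sum_{k\ge m}a_kz_k+e$ with
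$$\sum|a_k|+2\|e\|\le\lambda+3\delta_m.$$
The first coordinate gives $|\sum a_k-\lambda|\le\delta_m+\|e\|$ for large $n$. It follows that $2\sum a_k^-+\|e\|\le4\delta_m$ and $|\sum a_k^+-\lambda|\le5\delta_m$. Therefore
$$\limsup_n\operatorname{dist}(y_n,y+\lambda\Lambda_m)\le10\delta_m.$$
The sets $\Lambda_m$ decrease and $\delta_m\to0$, so (a) follows.

By (a), for small $\gamma$ the set $\{p<1+\gamma,\ g>1-\gamma\}$ lies in $y+\lambda\Lambda_1+(\varepsilon/3)B$. Any $u'$ as in (b) belongs to its weak\* closure. Thus $u'=y+\lambda a+e$, where $\|e\|\le\varepsilon/3$ and $a=t\mathbf 1+\sum t_ns_n$ has nonnegative coefficients with sum $1$. Now $\|a-\mathbf 1\|\le2(1-t)$ and $|\lambda(u')|\le t|\lambda|+\varepsilon/3$, which give (b). ∎

For $p\in P_1$, write $f=f_p$. Let $D$ be the set of points outside $M$ at which $f$ has a Fréchet subgradient. As $J^*$ is separable, $E$ has an equivalent Fréchet smooth norm. Hence $D$ is dense in $E\setminus M$ [4].

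We use subgradients as in [3]. Let $-g$ be one at $x\in D$, so that $p^*(g)\le1$. Let $(w_n)$ be a minimizing sequence at $x$. The inequality
$$f(x+t(w_n-x))\le(1-t)p(w_n-x)\qquad(0<t<1)$$
shows that $g(w_n-x)\to f(x)$, and hence $p^*(g)=1$. By Lemmas 3.1 and 3.2, all minimizing sequences at $x$ converge weak\* to a single point
$$w(x)\in\widehat M,\qquad p^{**}(w(x)-x)=f(x).$$
Put $\ell(x)=|\lambda(w(x))|$. Since $\operatorname{diam}\Lambda_1\le2$, Lemma 3.2(a) gives
$$\inf_{\gamma>0}\operatorname{diam}L_p(x,\gamma)\le2\ell(x).\tag{3}$$
We shall show that, for generic $p$, the function $\ell$ takes arbitrarily small values in every nonempty open subset of $E\setminus M$.

## 4. Two Generic Properties of Norms

Fix a dense subset of $E$ of cardinality $\kappa$. A ball $U=B(\bar x;1/k)$ is *admissible of order* $k$ if $\bar x$ lies in this subset and $3/k\le\operatorname{dist}(\bar x,M)\le k$. Write $2U=B(\bar x;2/k)$ and
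$$\operatorname{osc}_F(f,U)=\sup\{f(x)-f(x'):x,x'\in U,\ x-x'\in Y_F\}.$$
Let $\operatorname{osc}(f,U)$ be the infimum of these numbers over $F\in\mathcal F$. The first property deals with balls on which this infimum is positive.

**Proposition 4.1.** *There is a residual set $P_2\subset P$ such that the following holds. If $p\in P_2$, $U$ is admissible, $\operatorname{osc}(f_p,U)>0$ and $\eta>0$, then $\operatorname{tail}L_p(x,\gamma)\le\eta$ for some $x\in2U$ and $\gamma>0$.*

**Proof.** Fix $k\in\mathbb N$, $\theta,\eta\in(0,1)$ and $p_0\in P$. It suffices to find, arbitrarily near $p_0$, a nonempty open set of norms for which the conclusion holds on all admissible $U$ of order $k$ with $\operatorname{osc}(f_p,U)>\theta$.

Put $A_0=B[p_0]$. For a symmetric convex set $A$ with $A_0\subset A\subset A_0+B$, let $f_A$ and $L_A$ refer to its Minkowski functional. There is $C\ge1$ such that, for all these $A$ and $U$, we have $A\subset CB$, the function $f_A$ is $C$-Lipschitz, and $1/C\le f_A\le C-1$ on $2U$.

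Put $\eta_1=\eta/(2C^2)$ and choose $\mu>\max\{2C^2/\theta,\ Ck+k^2\}$. For $0<\Delta<\eta_1$, put
$$l=\lceil2C/(\eta_1\Delta)\rceil,\qquad\gamma=\theta/(40l).$$
Take $\Delta$ so small that $2\mu C^2\Delta^2\le\gamma$, and that $|f_A-f_{A_0}|\le\theta/16$ on every $2U$ whenever $A_0\subset A\subset A_0+\Delta B$.

For a partial or total function $\sigma$ from $\Gamma$ to $\{0,1,2,\dots\}$, let $Z_n(\sigma)$ consist of the vectors of $\Delta B$ supported in $\{\sigma\ge n\}$. Put
$$A_\sigma=\operatorname{co}\Big(A_0\cup\bigcup_{n\ge1}\big((A_0\cap E_n)+Z_n(\sigma)\big)\Big).$$
Then $A_0\subset A_\sigma\subset A_0+\Delta B$. Call $\sigma$ a *condition* if its domain belongs to $\mathcal F$. If a total function $h$ extends a condition $\sigma$ with domain $H$, then
$$A_\sigma\subset A_h\subset A_\sigma+\Delta B_H.\tag{4}$$

*Claim.* If $\operatorname{osc}(f_{A_0},U)>\theta/2$, then for every condition $\sigma$ there are a condition $\sigma'\supset\sigma$ and a point $x\in2U$ such that $\operatorname{tail}L_{A_h}(x,\gamma)\le\eta$ for all total $h\supset\sigma'$.

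Let $F$ be the domain of $\sigma$. Choose $x_1,x_2\in U$ and $G\in\mathcal F$ containing $F$ such that $x_2-x_1$ is supported in $G\setminus F$ and $f_{A_0}(x_1)-f_{A_0}(x_2)>\theta/2$. Extend $\sigma$ to $\sigma_n$ by the value $n$ on $G\setminus F$, and let $A=\bigcup_nA_{\sigma_n}$. This union is increasing, so $f_{A_{\sigma_n}}\downarrow f_A$ pointwise. Moreover,

(5) $A_0+\zeta\subset\overline A$ for every $\zeta\in\Delta B$ supported in $G\setminus F$.

The function $e(x')=\inf_x\{f_A(x)+\mu\|x-x'\|^2\}$ satisfies $f_A-\theta/8\le e\le f_A$. Hence $e(x_1)-e(x_2)\ge\theta/4$. Put $z=(x_2-x_1)/l$, so that $\|z\|\le\eta_1\Delta/C$. Some pair $x',x'+z\in[x_1,x_2]$ satisfies $e(x')-e(x'+z)\ge10\gamma$. Choose $x$ with
$$f_A(x)+\mu\|x-x'-z\|^2\le e(x'+z)+\gamma.$$
The number $d=\|x-x'-z\|$ satisfies $\mu d^2\le Cd+1$. So $d<1/k$ and $x\in2U$. By (2), there is $H\in\mathcal F$ containing $G$ such that, for all $v\in C\Delta B_H$,
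$$f_A(x-z+v)\ge e(x')-\mu d^2-2\mu C^2\Delta^2\ge f_A(x)+8\gamma.\tag{6}$$

Choose $n$ with $f_{A_{\sigma_n}}(x)<f_A(x)+\gamma$. Extend $\sigma_n$ by zero to a condition $\sigma'$ with domain $H$. Then $A_{\sigma'}=A_{\sigma_n}=\operatorname{co}(A_0\cup K)$, where $K$ is a convex subset of $A\cap E_{n'}$ for some $n'$.

Let $h\supset\sigma'$ be total, let $w\in L_{A_h}(x,\gamma)$, and put $s=f_A(x)+2\gamma\in[1/C,C]$. By (4),
$$w-x=s\big(ty_0+(1-t)y_1\big)+v$$
with $y_0\in A_0$, $y_1\in K$, $t\in[0,1]$ and $v\in C\Delta B_H$. If $t\ge\eta_1$, then $y_0+z/(st)\in\overline A$ by (5). This gives $w-(x-z+v)\in s\overline A$, contrary to (6). Thus $t<\eta_1$, and $|w_J(j)-x_J(j)|\le C^2\eta_1+C\Delta\le\eta$ for $j>n'$. The claim is proved.

There are at most $\kappa$ admissible balls. Apply (C) to the dense sets given by the claim, and to those requiring a prescribed coordinate to lie in the domain. We obtain one total $h$ that works for all $U$ with $\operatorname{osc}(f_{A_0},U)>\theta/2$.

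Let $p$ be sufficiently near the Minkowski functional of $A_h$. Then, on all the balls $2U$ simultaneously, $|f_p-f_{A_0}|\le\theta/8$ and $L_p(x,\gamma/2)\subset L_{A_h}(x,\gamma)$. Such norms have the required property, and $\Delta$ can be taken arbitrarily small. ∎

The next lemma is a form of the known fact that Hilbert spaces of density below $\aleph_\omega$ have point-finite uniform covers with linear control (see [7] and its references). We include a short proof. For $u\in R$ and $S\subset\kappa$, let $u|_S$ be the restriction and $S^c$ the complement.

**Lemma 4.2.** *There is a constant $K=K(\kappa)$ such that, for every $\rho>0$, one can assign finite sets $S(u)=S(-u)\subset\kappa$ to the vectors $u\in R$ so that, for every $u$,*
$$\|u|_{S(u)^c}\|\le K\rho\qquad\text{and}\qquad\bigcup_{\|u'-u\|\le\rho}S(u')\ \text{ is finite}.$$

**Proof.** For $\kappa=\omega$, take the shortest initial segment outside which $u$ has norm at most $2\rho$.

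Let $\kappa=\omega_{n+1}$, and suppose that $K$ works for $\omega_n$. For each $\alpha<\kappa$, apply a corresponding assignment to $u|_{[0,\alpha]}$ and call the result $S_\alpha(u)$. If $\|u\|\le4\rho$, put $S(u)=\emptyset$. Otherwise the final segment $I=\{\alpha:\|u|_{(\alpha,\kappa)}\|\le4\rho\}$ satisfies $\|u|_I\|\ge4\rho$. Let $\nu_u$ be the probability on $I$ with weights proportional to $u(\alpha)^2$, and put
$$S(u)=\{\xi:\nu_u\{\alpha:\xi\in S_\alpha(u)\}\ge1/2\}.$$
For $\alpha\in I$ we have $\|u|_{S_\alpha(u)^c}\|^2\le(K^2+16)\rho^2$. Integration gives $\|u|_{S(u)^c}\|^2\le2(K^2+16)\rho^2$.

Given $u$, choose a finite set $G$ with $\|u|_{G^c}\|\le\rho$. If $\|u'-u\|\le\rho$ and $\|u'\|>4\rho$, then $\nu_{u'}(G^c)\le1/4$. Hence $S(u')\subset\bigcup_{\alpha\in G}S_\alpha(u')$, and finiteness follows from the induction hypothesis. ∎

**Proposition 4.3.** *For each $N:\mathbb N\to\mathbb N$ there is a residual set $P_3\subset P$ with the following property. Given $p\in P_3$, $\eta>0$ and $n_0$, there are $m\ge n\ge n_0$ such that*
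$$\operatorname{tail}\{y\in B[p]:g(y)>1-m^{-1/2}\}\le\eta$$
*whenever $p^*(g)=1$ and some $F,G\in\mathcal F$ satisfy*
$$|F|\le N(n),\quad|G|\le N(m),\quad\|g|_{Y_F}\|\le n^{-1/2},\quad\|g|_{Y_G}\|\le m^{-1/2}.$$

**Proof.** Fix $\eta$, $n_0$ and $p_0\in P$. We again find an open set of suitable norms arbitrarily near $p_0$. For small $t\in(0,1)$, put $p_1(y)^2=p_0(y)^2+t\|y_R\|^2$ and $A_1=B[p_1]$. Choose $c\ge1$ with $A_1\subset cB$. With $K$ from Lemma 4.2, set
$$C=2+2c+2K^2/t,\qquad L=2c(C+2)/\eta.$$
Choose $n\ge n_0$ so large that $\delta=2n^{-1/2}$ satisfies $4L\delta^2\le1$ and $4L\delta B\subset tA_1$. Put $a=\delta/\sqrt{N(n)}$. Then choose $m\ge n$ so large that $\rho=(2m^{-1/2})^{1/2}$ satisfies
$$K\rho<a,\qquad L\rho^2\le t,\qquad c(K\rho+\rho^2)\le1/2.$$
Let $S(\cdot)$ be given by Lemma 4.2 for this $\rho$.

For each finite $S\subset\kappa$, compactness gives an integer $\nu(S)$ with the following property. Every $g'$ supported on $\{1,\dots,N(m)\}\cup S$ with $p_1^*(g')\le2$ has $g'(y)\ge p_1^*(g')-\rho^2$ for some $y\in A_1\cap E_{\nu(S)}$.

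Let $A$ be the convex hull of $(1-t)A_1$ and all the sets
$$A(u)=(1-L\|u\|^2)\big(A_1\cap E_{\nu(S(u))}\big)+2Lu,\qquad u\in R,\ \|u\|_\infty\le a,\ \|u\|\le2\delta.$$
It is symmetric, and $(1-t)A_1\subset A\subset(1+t)A_1$.

Consider $g$ satisfying
$$p_1^*(g)=1,\qquad\|g|_{Y_F}\|\le\delta,\qquad\|g|_{Y_G}\|\le\rho^2,\tag{7}$$
where $|F|\le N(n)$ and $|G|\le N(m)$. Identify $g|_R$ with $g_R\in R$, and let $v$ be its coordinatewise truncation to $[-a,a]$. Then $\|v\|^2\le N(n)a^2+\delta^2=2\delta^2$. Since $K\rho<a$, the vectors $v$ and $g_R$ agree outside $S(v)$.

Let $g'$ be the restriction of $g$ to the coordinates $\{1,\dots,N(m)\}\cup S(v)$. The $R$-component of $g-g'$ has norm at most $K\rho$, and its $J$-component has norm at most $\rho^2$. In particular, $1/2\le p_1^*(g')\le3/2$. Choose $y\in A_1\cap E_{\nu(S(v))}$ for $g'$ as above.

For $y'\in A_1$, put $d=\|y_R'-y_R\|$. Then $p_1((y+y')/2)\le1-td^2/8$, so $g'(y'-y)\le2\rho^2-td^2/8$. Therefore
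$$g(y'-y)\le2\rho^2-td^2/8+K\rho d+2c\rho^2\le C\rho^2.$$
This shows that $g(y)\ge1-C\rho^2$.

Put $\psi(u)=1+2L\langle g_R,u\rangle-L\|u\|^2$. We have proved
$$\sup g(A(v))\ge\psi(v)-C\rho^2,$$
while $\sup g(A(u))\le\psi(u)$ for every $u$. Since $v$ is the metric projection of $g_R$ onto $\{\|u\|_\infty\le a\}$,
$$\psi(u)\le\psi(v)-L\|u-v\|^2,\qquad\psi(v)\ge1.$$
Thus $g\le\psi(v)-L\rho^2$ on $(1-t)A_1$ and on every $A(u)$ with $\|u-v\|>\rho$.

Let $y''\in A$ satisfy $g(y'')>\sup g(A)-2\rho^2$. In a convex representation of $y''$, the sets just listed have total weight at most $(C+2)/L$. By Lemma 4.2, all the remaining sets $A(u)$ lie in one space $E_\nu$, which depends only on $g$. Hence
$$\operatorname{tail}\{y''\in A:g(y'')>\sup g(A)-2\rho^2\}\le c(C+2)/L=\eta/2.\tag{8}$$

Finally, take $\xi>0$ small and suppose that $(1+\xi)^{-1}A\subset B[p]\subset(1+\xi)A\subset2A_1$. A functional as in the statement, divided by its $p_1^*$-norm, becomes a functional $g$ satisfying (7). The slice in the statement is contained in $\{y\in B[p]:g(y)>p^*(g)-\rho^2\}$. If $\xi$ is small enough, independently of $g$, this set lies in $(1+\xi)$ times the slice in (8). ∎

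## 5. Proof of Theorem 1.2

It remains to treat balls with $\operatorname{osc}(f_p,U)=0$. We shall produce functionals to which Proposition 4.3 applies. The function $N$ must be chosen before the norm, so we construct it from $M$ alone.

Consider a triple $(c,G_0,\varepsilon)$ with $c\in\mathcal D$, $G_0\in\mathcal F$ and $\varepsilon>0$ rational. Put $r=64\varepsilon$. We define sets $G_0\subset G_1\subset\cdots$ in $\mathcal F$. Given $G_i$ and $s\in\{2\varepsilon,8\varepsilon\}$, let
$$\phi_H(u)=\operatorname{dist}\big(u+s\operatorname{cl}^*B_{G_i}+rB_H,\ \widehat M\big),\qquad u\in c+s\pi_{G_i}(B),\quad H\in\mathcal F.$$
These functions form a bounded increasing net of $1$-Lipschitz functions on a compact set. They therefore converge uniformly. Choose $G_{i+1}\supset G_i$ so that, for both values of $s$,
$$\phi_H\le\phi_{G_{i+1}}+2^{-i}\qquad\text{for all }H\in\mathcal F.\tag{9}$$
There are $\kappa$ triples. By (B), one function $N$ eventually dominates $n\mapsto|G_{2n}|$ for each of them. Take $P_3$ for this $N$.

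Let $p\in P_1\cap P_2\cap P_3$ and $f=f_p$. Choose $C$ with $p\le C\|\cdot\|$. The problem is well posed at every point of $M$. By (3), it is therefore enough to rule out a nonempty open set $V\subset E\setminus M$ and a number $\eta_0>0$ such that $\ell\ge\eta_0$ on $D\cap V$.

Suppose they exist. Choose an admissible ball $U=B(\bar x;1/k)$ with $2U\subset V$. If $\operatorname{tail}L_p(x,\gamma)<\eta_0$, then $\ell<\eta_0$ at all points of $D$ near $x$. So Proposition 4.1 gives
$$\operatorname{osc}(f,U)=0.\tag{10}$$

**(a) Locating the points $w(x)$.** The function $\ell$ is bounded on $D\cap U$. Choose $\mu>4k^2(1+\sup_{D\cap U}\ell)$. Then choose a rational $\varepsilon>0$ such that $r=64\varepsilon$ satisfies $8r<1/k$ and $30\mu r^2\le\varepsilon$.

Let $x_0$ minimize $\ell(x)+\mu\|x-\bar x\|^2$ on $D\cap U$ to within $\mu r^2$. Then $\|x_0-\bar x\|<1/(2k)$, so $x_0+4rB\subset U$. We claim that there is $G_0\in\mathcal F$ such that, for every $v\in2rB_{G_0}$,
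$$\|w(x)-w(x_0)-v\|\le\varepsilon\quad\text{for all }x\in D\text{ sufficiently near }x_0+v.\tag{11}$$

Put $d=f(x_0)$ and $u_0=w(x_0)-x_0$, and let $-g$ be a Fréchet subgradient at $x_0$. By Lemma 3.2(b), there is $\gamma\in(0,1)$ such that $p^{**}(u)<d+\gamma$ and $g(u)>d-\gamma$ imply
$$\|u-u_0\|\le2\big(\ell(x_0)-|\lambda(u)|\big)+\mu r^2.\tag{12}$$
Choose $t\in(0,1)$ so that $p(h)\le t(d+1)$ implies $\|h\|\le r$ and $f(x_0+h)\ge d-g(h)-t\gamma/4$.

By (10) and (2), we can choose $G_0$ so that the following hold for all these $h$, all $v\in2rB_{G_0}$, and all $x$ sufficiently near $x_0+v$:
$$|f(x+h)-f(x_0+h)|\le t\gamma/4,\qquad\|x-\bar x\|^2\le\|x_0-\bar x\|^2+9r^2.$$
For such $x\in D$, the second inequality gives $\ell(x)\ge\ell(x_0)-10\mu r^2$.

Let $(w_n)$ be minimizing at $x$, and put $y_n=w_n-x$ and $u=w(x)-x$. Then $p^{**}(u)=f(x)\le d+t\gamma/4$. For large $n$,
$$(1-t)p(y_n)\ge f(x+ty_n)\ge d-tg(y_n)-t\gamma/2.$$
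In the limit, $g(u)\ge d-3\gamma/4$. So (12) gives $\|u-u_0\|\le21\mu r^2$, and (11) follows.

Choose $c\in\mathcal D$ with $\|c-w(x_0)\|\le\varepsilon$. From now on $(G_i)$ is the sequence attached to $(c,G_0,\varepsilon)$.

**(b) Replacing long displacements by short ones.** Let $s\in\{2\varepsilon,8\varepsilon\}$, let $a\in Y_{G_0}$ with $\|a\|\le s-2\varepsilon$, and let $b\in rB_{G_{i+1}}$. We prove
$$\inf f(x_0+a+2sB_{G_i})\le f(x_0+a+b)+C2^{-i}.\tag{13}$$

Fix $\delta>0$. Choose $x\in D$ within $\delta$ of $x_0+a+b$ so that (11) applies. Then $w(x)=c+b+e$ with $\|e\|\le s$. For $u=c+\pi_{G_i}e$, we have $\phi_{G_{i+1}}(u)=0$.

Choose $H$ with $\operatorname{osc}_H(f,U)\le\delta$. By (9), there are $w'\in\widehat M$, $e'\in s\operatorname{cl}^*B_{G_i}$ and $b'\in rB_H$ with
$$\|w'-u-e'-b'\|\le2^{-i}+\delta.$$
Since $u=(w(x)-x)+(x-b)-(e-\pi_{G_i}e)$, it follows that
$$w'\in\operatorname{cl}^*\big(x_0+a+b'+2sB_{G_i}+(2^{-i}+2\delta)B+f(x)B[p]\big).$$
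By the definition of $\widehat M$,
$$\inf f(x_0+a+b'+2sB_{G_i})\le f(x)+C(2^{-i}+2\delta).$$
Deleting $b'$ changes the left side by at most $\delta$, since all the points involved lie in $U$. Letting $\delta\to0$ proves (13).

**(c) Approximate minimization at two scales.** Choose $\eta>0$ with $\eta\sup_Uf<\eta_0$. Take $m\ge n$ from Proposition 4.3, with $n$ as large as needed in terms of the data already fixed. Put
$$C_1=d+2C+1,\qquad\delta=\tfrac12n^{-1/2},\qquad\gamma=C_1/m.$$

Let $\alpha_i=\inf f(x_0+rB_{G_i})$ and $\beta_i=\inf f(x_0+4\varepsilon B_{G_i})$. Then $0\le\alpha_i\le d$. By (13) with $a=0$, we have $\beta_i\le\alpha_{i+1}+C2^{-i}$. Summing, we find $i<n$ with
$$\beta_i-\alpha_i<C_1/n\le\varepsilon\delta.$$

Fix this $i$, and put $\Phi(a,b)=f(x_0+a+b)+\delta\|a\|$. For $j\ge i$, define
$$\alpha_j'=\inf\Phi\big(\tfrac r2B_{G_i}\times\tfrac r2B_{G_j}\big),\qquad\beta_j'=\inf\Phi\big(6\varepsilon B_{G_i}\times16\varepsilon B_{G_j}\big).$$
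We have $0\le\alpha_j'\le d$ and $\alpha_j'\le\beta_i+4\varepsilon\delta$. On the first product, $\Phi(a,b)\ge\alpha_i+\delta\|a\|$. So every pair in that product with $\Phi(a,b)\le\alpha_j'+\varepsilon\delta$ has $\|a\|\le6\varepsilon$.

Applying (13) with $s=8\varepsilon$ now gives $\beta_j'\le\alpha_{j+1}'+C2^{-j}$. Summing again, we find $j$ with $i\le j<i+m$ and $\beta_j'-\alpha_j'<\gamma$.

Choose $(a,b)$ in the second product with $\Phi(a,b)<\alpha_j'+\gamma$. Every $x\in D\cap U$ sufficiently near $x_0+a+b$ then satisfies
$$f(x+a'+b')+\delta\|a'\|\ge f(x)-\gamma\qquad\big(a'\in\tfrac r4B_{G_i},\ b'\in\tfrac r4B_{G_j}\big).\tag{14}$$
Fix such an $x$.

**(d) The contradiction.** As $\inf_Uf>0$, we have $f(x)-2\gamma\ge\delta r/4$ for large $n$. Consider the bounded convex set
$$Q=\big\{y+a'+b':a'\in\tfrac r4B_{G_i},\ b'\in\tfrac r4B_{G_j},\ p(y)+\delta\|a'\|\le f(x)-2\gamma\big\}.$$
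By (14), the $p$-distance from $x+Q$ to $M$ is at least $\gamma$. Since $w(x)\in\widehat M$, the point $u=w(x)-x$ lies outside $\operatorname{cl}^*Q$. So there is $h\in E^*$ with $p^*(h)=1$ and
$$f(x)\ge h(u)>\sup h(Q)=f(x)-2\gamma+\tfrac r4\big(\|h|_{Y_{G_i}}\|-\delta\big)^++\tfrac r4\|h|_{Y_{G_j}}\|.$$
Recall that $\gamma=C_1/m$ and $m\ge n$. For large $n$ we obtain
$$\|h|_{Y_{G_i}}\|\le\delta+8\gamma/r\le n^{-1/2},\qquad\|h|_{Y_{G_j}}\|\le8\gamma/r\le m^{-1/2},$$
and $h(u)/f(x)>1-m^{-1/2}$. Also $|G_i|\le|G_{2n}|\le N(n)$ and $|G_j|\le|G_{2m}|\le N(m)$.

Thus Proposition 4.3 applies to $h$. By Goldstine's theorem, $u/f(x)$ belongs to the weak\* closure of the corresponding slice. Hence
$$\ell(x)=|\lambda(u)|\le\eta f(x)<\eta_0,$$
which contradicts $x\in D\cap V$. Theorem 1.2 is proved. ∎
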